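# Least Favorable Noise and the Value of Feedback in Gaussian Vector Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The least favorable noise of a Gaussian vector broadcast channel was introduced as a device for proving a converse. This paper gives it an operational meaning. For any number of receivers and antennas, and under two assumptions, feedback leaves the sum capacity unchanged if and only if the noise is least favorable. The first assumption is a connectivity condition that holds for almost every channel matrix. The second is that the optimal input covariance is nonsingular, which holds at all sufficiently high powers when the channel matrix has full column rank. For every other noise, feedback of any positive rate from one suitably chosen receiver increases the sum capacity. Neither assumption can be dropped. With independent noises and at least two receivers, the increase occurs at any given power for almost every channel. Under analogous assumptions, the characterization extends to convex input constraints and, for single-antenna receivers, to weighted sum rates with distinct weights at which every receiver is served.

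**Index Terms**—Broadcast channel, dirty-paper coding, feedback, least favorable noise, minimax duality, sum capacity.

## I. INTRODUCTION

Consider the real Gaussian vector broadcast channel

$$Y_i=H_iX+Z_i,\qquad i=1,\dots,K, \tag{1}$$

with $n$ transmit antennas, independent private messages, and expected average power at most $P>0$. Let $H\neq0$ be the stack of the $H_i$. The stacked noise $Z$ is i.i.d. $\mathcal N(0,S)$ over time. Its covariance $S$ has identity diagonal blocks and may be singular.

Without feedback, the sum capacity $C$ does not depend on $S$. Let $I(B,S)$ denote $I(X;HX+Z)$ for $X\sim\mathcal N(0,B)$. Fully cooperating receivers would attain

$$C_{\rm coop}(S)=\sup_{\operatorname{tr}B\le P}I(B,S).$$

The minimax characterization of sum capacity says that $C=\min_S C_{\rm coop}(S)$, and a minimizer is called a *least favorable noise*. Yu [1] expressed these noises through the dual variables and showed that they can be singular and nonunique.

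Now let the transmitter observe all past outputs, and call the resulting sum capacity $C_{\rm fb}(S)$. Feedback does not help a memoryless point-to-point channel, so

$$C\le C_{\rm fb}(S)\le C_{\rm coop}(S). \tag{2}$$

Thus a least favorable noise makes feedback useless for the sum rate. This paper asks whether any other noise does so. Equivalently, if full receiver cooperation would help, must feedback help too?

### A. Literature Review

The cooperative bound is due to Sato [2]. Its tightness for Gaussian vector channels was proved in [3]–[6], and the capacity region was found in [7].

Feedback does not enlarge the capacity region of a physically degraded channel [8], [9]. Ozarow and Leung [10] showed that it can enlarge that of a scalar Gaussian channel. Two later results are closest to ours. Gastpar, Lapidoth, Steinberg, and Wigger [11] proved that for two scalar receivers and *sufficiently high power*, feedback increases the sum capacity unless the channel is physically degraded. Wu and Wigger [12] proved that any positive feedback rate enlarges the capacity *region* of a large class of two-receiver less-noisy channels. Such an enlargement need not move the largest sum rate.

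For vector channels with independent noises, [13] characterizes the rates of linear feedback codes through a dual multiple-access channel. For two scalar receivers with passive noisy feedback, [14] determines when the region grows. We know of no earlier necessary and sufficient condition for a sum-capacity gain in nondegraded Gaussian vector channels.

Our code uses several known ideas. It refines an estimation error as in Schalkwijk–Kailath coding [15], and combines this with dirty-paper coding [16], as Merhav and Weissman did [17]. Kramer [18] modulated such refinements by fixed sequences. Passing a quantized output through the transmitter appears in [12], and turning feedback into message side information appears in [19]. The step added here is to let the *signs* of the refinements carry a message. Minimax duality identifies when a second receiver can read those signs.

### B. Overview of Main Results

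Theorem 1 gives an explicit algebraic condition under which feedback of any positive rate from one receiver increases the sum capacity. Theorem 2 deduces that, for a connected channel with nonsingular optimal input covariance,

$$C_{\rm fb}(S)=C\iff C_{\rm coop}(S)=C.$$

Degradedness is therefore not the relevant property for vector channels. For example, take two single-antenna receivers whose channel vectors have unit length and inner product $\gamma$, with $0<|\gamma|<1$. This channel is not degraded. Feedback increases its sum capacity for every noise correlation except the single value

$$S_{12}=\frac{\gamma}{1+P(1-\gamma^2)/2}. \tag{3}$$

Section II relates least favorable noise to estimation errors. Section III constructs the code and proves the characterization. Section IV treats convex constraints and weighted rates, and shows that the assumptions are needed. Section V concludes. Logarithms are natural.

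## II. LEAST FAVORABLE NOISE VIA THE DUAL CHANNEL

### A. The Dual Solution

By uplink–downlink duality [1], [4], [5],

$$C=\max_{\Sigma}\tfrac12\log|I+H^T\Sigma H|,$$

where $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)\succeq0$ and $\operatorname{tr}\Sigma\le P$. Fix any maximizer, and put

$$G_i=H_i^T\Sigma_iH_i,\qquad G=\sum_iG_i,\qquad M=I+G.$$

The Karush–Kuhn–Tucker (KKT) conditions are $\operatorname{tr}\Sigma=P$ and, for some $\nu>0$,

$$H_iM^{-1}H_i^T\preceq\nu I,\qquad H_iM^{-1}H_i^T\Sigma_i=\nu\Sigma_i. \tag{4}$$

Following [1], define the optimal input covariance and the candidate noise covariance

$$S_x=\frac{I-M^{-1}}{\nu},\qquad S^0=\frac{HM^{-1}H^T}{\nu}. \tag{5}$$

By (4), $\operatorname{tr}S_x=\operatorname{tr}(M^{-1}G)/\nu=P$. The matrices $S_x$ and $G$ have the same range.

Rotate each receiver's output so that $\Sigma$ is diagonal. Receive antenna $l$ then has channel row $h_l^T$, output $y_l$, and uplink power $p_l$. Call it *active* if $p_l>0$. An active antenna has $S^0_{ll}=1$. Below, $i,j$ index receivers and $l,m,s$ index antennas.

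### B. Layered Transmission

List the active antennas in any order, and set $M_l=I+\sum_{s\le l}p_sh_sh_s^T$. The rank-one inversion formula gives beams $b_l$ such that

$$b_lb_l^T=\frac{M_{l-1}^{-1}-M_l^{-1}}{\nu},\qquad b_l=c_lM_{l-1}^{-1}h_l,\quad c_l>0. \tag{6}$$

With independent standard Gaussian layers $V_l$, write

$$X=\sum_lb_lV_l,\qquad y_l=a_l+g_lV_l+n_l. \tag{7}$$

Here $g_l=h_l^Tb_l>0$. The term $a_l$ comes from earlier layers. The term $n_l$, of variance $\tau_l$, consists of the later layers and the channel noise. For every ordering, $X$ has covariance $S_x$.

Dirty-paper coding against $a_l$ gives layer $l$ the rate $R_l=\frac12\log(1+g_l^2/\tau_l)$. Define its estimation error by

$$E_l=V_l-\kappa_l(y_l-a_l),\qquad \kappa_l=\frac{g_l}{g_l^2+\tau_l}.$$

**Lemma 1:** The rates satisfy $R_l=\frac12\log(|M_l|/|M_{l-1}|)$, so they sum to $C$. For each active antenna $l$ and each antenna $m$,

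$$\mathbb E[E_ly_m]=-\kappa_l\,(S-S^0)_{ml}. \tag{8}$$

*Proof:* Telescoping (6) gives

$$\sum_{s>l}b_sb_s^T+\frac{M^{-1}}{\nu}=\frac{M_l^{-1}}{\nu}. \tag{9}$$

Since $S_{ll}=S^0_{ll}$, we get

$$\tau_l=h_l^TM_l^{-1}h_l/\nu,\qquad g_l^2+\tau_l=h_l^TM_{l-1}^{-1}h_l/\nu .$$

The ratio of the second to the first is $1+p_lh_l^TM_{l-1}^{-1}h_l=|M_l|/|M_{l-1}|$. Also $\kappa_l=c_l\nu$. Finally,

$$\mathbb E[V_ly_m]=c_lh_m^TM_{l-1}^{-1}h_l,$$

$$\mathbb E[(y_l-a_l)y_m]=h_m^TM_{l-1}^{-1}h_l/\nu+(S-S^0)_{ml}.$$

Subtracting $\kappa_l$ times the second identity from the first gives (8). □

So $S-S^0$ measures what one antenna overhears about the part of a layer that another has failed to estimate.

### C. The Set of Least Favorable Noises

The description of least favorable noises by $S\succeq S^0$ is from [1]. We need the following form, which keeps track of singular $S_x$.

**Lemma 2:** Consider the statements

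- (a) $S\succeq S^0$;
- (b) $C_{\rm coop}(S)=C$;
- (c) $I(S_x,S)=C$;
- (d) $(S-S^0)\Sigma=0$.

Then (a) ⇒ (b) ⇒ (c) ⇔ (d). All four are equivalent if $S_x\succ0$, or if at most one $\Sigma_i$ is singular.

*Proof:* Let $\Theta\sim\mathcal N(0,M^{-1}/\nu)$. Since $S_x+M^{-1}/\nu=I/\nu$, the covariance $S_x$ water-fills the channel $X+\Theta$. That channel therefore has capacity $\frac12\log|M|=C$. Under (a), the stacked output $Y$ is $H(X+\Theta)$ plus independent noise. This proves (b).

For every $S$ and every ordering, the chain rule gives

$$I(S_x,S)=\sum_lI(V_l;Y\mid V_{<l})\ge\sum_lI(V_l;y_l\mid V_{<l})=C. \tag{10}$$

Hence (b) implies (c). Assume (c), and place an active antenna $l$ first. Equality in (10) forces $I(V_l;Y\mid y_l)=0$, so $E_l$ is independent of $Y$. By (8), column $l$ of $S-S^0$ vanishes. This is (d).

Assume (d). Let $\Pi$ be the orthogonal projector onto the range of $G$, and put $S^1=H\Pi M^{-1}H^T/\nu$. Then $(S-S^1)\Sigma=0$. Given a vector $w$, let $w'=w-\Sigma HG^+H^Tw$, where $G^+$ is the pseudoinverse. We have $\Pi H^Tw'=0$, and hence

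$$w^T(S-S^1)w=w'^T(S-S^1)w'=w'^TSw'\ge0.$$

Thus $S\succeq S^1$. For inputs in the range of $\Pi$, the output is $H\Pi(X+\Theta)$ plus independent noise, which gives (c).

If $S_x\succ0$, then $S^1=S^0$, and (a) follows. If only $\Sigma_i$ can be singular, then (d) confines $S-S^0$ to its $(i,i)$ block. That block is positive semidefinite by (4). □

## III. THE VALUE OF FEEDBACK

### A. A Free Link Between Two Receivers

We use a form of Costa's theorem in which the codeword is exactly Gaussian, whatever the interference. Its proof, by the Poisson selection method of [20], is in Appendix A.

**Lemma 3:** Let $0<D<1$ and $R<\frac12\log(1/D)$. There are random codes $\Omega$ of length $N$ and rate $R$, which map a message $W$ and a vector $a\in\mathbb R^N$ to a codeword $V$, with the following properties.

1. For each fixed $(W,a)$, the codeword is $\mathcal N(0,I_N)$.
2. Suppose that $(W,a)$, $\Omega$, and $w$ are independent. Suppose also that the entries of $w$ are i.i.d. from a fixed zero-mean law, and that $(1-c)^2+\mathbb Ew_t^2\le D$. Then $W$ can be decoded from $a+cV+w$ with error probability tending to zero, uniformly in $a$.

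We use a fresh random code for each layer in each block. By property 1, each codeword is independent of the messages and of everything generated before its code is used. Encoding the layers in order therefore produces the i.i.d. law (7) exactly. Applying property 2 to $\kappa_ly_l$, with $a=\kappa_la_l$, achieves every rate below $R_l$.

The next lemma shows that a receiver which overhears an estimation error can be sent additional information at no cost in rate or power.

**Lemma 4:** Take two layered signals of the form (7), and mark the second by primes. Let $l,l'$ be active antennas of receiver $i$, and let $m,m'$ be antennas of receiver $j\ne i$. Suppose that

$$\mathbb E[E_ly_m]\ne0,\qquad \beta:=h_{m'}^Tb'_{l'}\ne0. \tag{11}$$

Then there is an $r>0$ such that, for each $\eta>0$, there are random codes with two blocks of length $N$, finite-rate feedback from receiver $i$, and vanishing error probability, for which:

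1. the inputs in each block are i.i.d., with the covariance of the corresponding layered signal;
2. each receiver obtains its rates under the two layered signals, with a total loss of at most $\eta N$ nats;
3. receiver $j$ also decodes a side message of $rN$ nats that is known in advance to the transmitter and to receiver $i$.

*Proof:* Encode the side message as signs $\sigma\in\{\pm1\}^N$, and condition on them. All operations below act symbol by symbol. Drop the subscripts $l$ and $l'$, so that the two outputs of receiver $i$ are

$$y=a+gV+n,\qquad y'=a'+g'V'+n',$$

with noise variances $\tau$ and $\tau'$.

Let $q$ be an odd quantizer with finitely many values. After the first block, receiver $i$ feeds back $q(y)$. In the second block, layer $l'$ has no codeword of its own and sends

$$V'=\frac{\sigma E}{\sqrt e},\qquad E=V-\kappa\bigl(q(y)-a\bigr),\qquad e=\mathbb E[E^2]. \tag{12}$$

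Generate the signals in this order:

- the second-block layers that precede $l'$;
- all first-block layers, and then the first-block noise;
- $V'$, the remaining second-block layers, and then the second-block noise.

In particular, $a$, $a'$, and $\sigma$ are known when $V$ is encoded.

*The other layers.* The first block has exactly the law (7), and its codewords and noise are independent of everything generated in the first step. Since $q$ is odd, $E$ is symmetric. Thus $V'$ is i.i.d. with mean zero and unit variance, has a law that does not depend on $\sigma$, and is independent of the first step. The layers preceding $l'$ see independent noise of unchanged variance. The layers following $l'$ treat $V'$ as known interference. By Lemma 3, all layers other than $V$ and $V'$ keep their rates. Property 1 also follows.

*Receiver $i$.* This receiver knows $\sigma$, so it can form

$$\frac yg=V+\frac ag+\frac ng,$$

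$$\frac{\sigma\sqrt e}{g'}\,y'+\kappa q(y)=V+\Bigl(\kappa a+\frac{\sigma\sqrt e}{g'}\,a'\Bigr)+\frac{\sigma\sqrt e}{g'}\,n'.$$

These are two observations of $V$. Their interference terms are known to its encoder. Their noise terms are i.i.d. Gaussian, independent of each other and of that encoder's inputs and code. Combine them with the minimum mean-square error weights for the interference-free case. Lemma 3 then applies with

$$\frac1D=1+\frac{g^2}{\tau}+\frac{g'^2}{e\,\tau'}.$$

Refine $q$ so that $q(y)\to y$ in mean square. Then $E\to E_l$ and $e\to\tau/(g^2+\tau)$, so

$$\frac1D\longrightarrow\Bigl(1+\frac{g^2}{\tau}\Bigr)\Bigl(1+\frac{g'^2}{\tau'}\Bigr).$$

The single codeword $V$ therefore carries the rates of both layers, up to an arbitrarily small loss.

*Receiver $j$.* We have $y'_{m'}=\beta\sigma E/\sqrt e+\xi$, where $\xi$ is i.i.d. Gaussian, has variance at least one, and is independent of $(E,y_m)$. Hence

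$$\operatorname{sign}(y_m\,y'_{m'})=\sigma\operatorname{sign}\bigl(y_m(\beta E/\sqrt e+\sigma\xi)\bigr).$$

This is a memoryless binary symmetric channel with input $\sigma$. As $q$ is refined, the two factors inside the last sign converge to jointly Gaussian variables. By (11), their correlation coefficient $\rho$ is nonzero. The crossover probability tends to $\arccos(\rho)/\pi\ne\frac12$.

Fix $r>0$ below the capacity of this limiting channel. For every sufficiently fine $q$, a binary code of rate $r$ delivers the side message with vanishing maximal error probability. In particular, $r$ does not depend on $\eta$. □

### B. A Sufficient Condition for a Gain

The first requirement in (11) is controlled by (8). The second can be met by choosing the encoding order.

Say that receiver $i$ *reaches* receiver $j$ if

$$H_jG_{i_k}\cdots G_{i_1}G_i\ne0 \tag{13}$$

for some $k\ge0$ and some receivers $i_1,\dots,i_k$. Call the channel *connected*, relative to the chosen $\Sigma$, if every receiver with $\Sigma_i\ne0$ reaches every other receiver.

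A channel with single-antenna receivers is connected whenever no two channel vectors are orthogonal. For arbitrary antenna numbers and each $P$, almost every $H$ is connected for some optimal $\Sigma$. This is proved in Appendix B.

**Theorem 1:** Suppose that receiver $i$ reaches receiver $j\ne i$, and that the block $(S-S^0)_{ji}$ satisfies

$$(S-S^0)_{ji}\,\Sigma_i\ne0.$$

Then $C_{\rm fb}(S)>C$. A sum rate above $C$ is achievable with noiseless feedback of any positive average rate from receiver $i$ alone, and with average input covariance $\preceq S_x$.

*Proof:* **Step 1: The first ordering.** Choose an active antenna $l$ of receiver $i$ and an antenna $m$ of receiver $j$ with $(S-S^0)_{ml}\ne0$. Place $l$ first. By (8), $\mathbb E[E_ly_m]\ne0$.

**Step 2: The second ordering.** Expand each matrix $G_{i_t}$ and $G_i$ in (13) into its terms $p_sh_sh_s^T$. This gives a chain of antennas

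$$l'=v_0,\ v_1,\dots,v_k,\ v_{k+1}=m'$$

from receiver $i$ to receiver $j$, in which $v_0,\dots,v_k$ are active and consecutive channel vectors are not orthogonal. Take a shortest such chain. Its members are distinct, and nonconsecutive members are orthogonal.

Begin the second ordering with $v_1,\dots,v_k,l'$. If $k=0$, then $\beta$ is a positive multiple of $h_{m'}^Th_{l'}\ne0$. Otherwise, let $F$ have rows $h_{v_1}^T,\dots,h_{v_k}^T$, and let $\Lambda=\operatorname{diag}(p_{v_1},\dots,p_{v_k})$. By (6) and the matrix inversion lemma, $\beta$ is a positive multiple of

$$h_{m'}^T(I+F^T\Lambda F)^{-1}h_{l'}=-(h_{m'}^Th_{v_k})\,\bigl[(\Lambda^{-1}+FF^T)^{-1}\bigr]_{k1}\,(h_{v_1}^Th_{l'}).$$

The matrix $\Lambda^{-1}+FF^T$ is positive definite and tridiagonal, with nonzero entries next to the diagonal. Its corner cofactor is, up to sign, the product of those above the diagonal. Thus $\beta\ne0$, and Lemma 4 supplies a link of some rate $r>0$.

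**Step 3: Handing a layer to receiver $j$.** In the first ordering, $E_l=V_l-\mathbb E[V_l\mid y_l]$ is correlated with $y_m$. Therefore

$$I(V_l;y_l,y_m)>I(V_l;y_l)=R_l.$$

Mutual information is the limit of its values under finer and finer quantization. So there is a quantizer $q_0$ with a finite number $L\ge2$ of values such that

$$\Delta:=I(V_l;q_0(y_l),y_m)-R_l>0.$$

Precede the two blocks of Lemma 4 by a block of length $N_0=\lfloor Nr/\log L\rfloor$ that uses the first ordering. In this block, layer $l$ carries a message for receiver $j$, of rate $R_l+\Delta-\eta$, from an i.i.d. Gaussian codebook. All other layers operate as usual.

Receiver $i$ feeds back $q_0(y_l)$. This sequence becomes the side message of Lemma 4, so receiver $j$ learns it. The channel from $V_l$ to $(q_0(y_l),y_m)$ is memoryless, because the later layers are i.i.d. and independent of the message and codebook of layer $l$. Receiver $j$ can therefore decode that layer.

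The three blocks deliver at least $(2N+N_0)C+N_0\Delta-O(\eta N)$ nats. Neither $r$, $L$, nor $\Delta$ depends on $\eta$. Hence every sum rate below

$$C+\frac{r\Delta}{r+2\log L} \tag{14}$$

is achievable with some finite feedback rate. Use this code for a small fraction of the time and the ordinary layered code for the rest. The feedback rate can then be made as small as desired while the gain remains positive.

**Step 4: Fixing the code.** Averaged over the random codes, the error probability tends to zero. The empirical input covariance tends to $S_x$ in $L^1$, since the inputs are i.i.d. within each block. By Markov's inequality, some realization of the codes has both a small error probability and an expected input covariance close to $S_x$.

All inputs lie in the range of $S_x$, so this covariance is $\preceq(1+\eta)S_x$ for large $N$. Lengthening the code by a fraction $\eta$ of silent channel uses makes it $\preceq S_x$. The gain survives for small $\eta$. □

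### C. Characterization of Useless Feedback

**Theorem 2:** For a connected channel and every $S$,

$$C_{\rm coop}(S)=C\ \Longrightarrow\ C_{\rm fb}(S)=C\ \Longrightarrow\ I(S_x,S)=C. \tag{15}$$

Suppose in addition that $S_x\succ0$, or that at most one $\Sigma_i$ is singular. Then

$$C_{\rm fb}(S)=C\iff S\text{ is least favorable}\iff S\succeq S^0.$$

In that case, for every other $S$ there is a receiver whose feedback increases the sum capacity at any positive feedback rate.

*Proof:* The first implication is (2). If $I(S_x,S)\ne C$, then Lemma 2 gives $i,j$ with $(S-S^0)_{ji}\Sigma_i\ne0$. Condition (4) excludes $j=i$. Since the channel is connected, Theorem 1 applies. The remaining claims follow from the equivalences in Lemma 2. □

If $H$ has full column rank, then $S_x\succ0$ for all large $P$. Indeed, a singular $G$ gives a rate of at most $\frac{n-1}2\log P+O(1)$, whereas equal uplink powers give $\frac n2\log P+O(1)$. For two nonorthogonal single-antenna receivers, the alternative hypothesis holds at every power. Formula (3) is (5) with $\Sigma=(P/2)I$.

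As noted in [1], the number of active antennas can exceed the rank of $S_x$. Condition (d) then forces $S$ to be singular, because $\Sigma S^0\Sigma$ has smaller rank than $\Sigma$. On a connected channel of this kind, feedback helps for *every* nonsingular noise.

Independent noises require neither connectivity nor a rank assumption.

**Corollary 1:** Let $S=I$. If $H_jH_i^T\Sigma_i\ne0$ for some $i\ne j$, then feedback of any positive rate from receiver $i$ increases the sum capacity. For $K\ge2$ and each $P$, this covers almost every $H$.

*Proof:* Suppose that $S^0_{j'i}\Sigma_i=0$ for all $j'\ne i$. Let $l$ be an active antenna of receiver $i$, with coordinate vector $e_l$, and put $w=M^{-1}h_l\ne0$. By (4), $Hw=\nu e_l$. Hence $h_l=Mw=w+\nu p_lh_l$. So $h_l$ is parallel to $w$, and $Hh_l$ is parallel to $e_l$. As this holds for each such $l$, it contradicts the hypothesis.

Thus $S^0_{j'i}\Sigma_i\ne0$ for some $j'\ne i$. Since $M^{-1}$ is a polynomial in $G$, receiver $i$ reaches $j'$. Since $S_{j'i}=0$, Theorem 1 applies. The last claim follows from Appendix B. □

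## IV. GENERALIZATIONS

### A. Convex Input Constraints

The code of Theorem 1 does not increase the input covariance. This lets the result follow the minimax formula beyond a sum power constraint.

Let $\mathcal B$ be a compact convex set of positive semidefinite matrices. Require the average input covariance to be $\preceq B$ for some $B\in\mathcal B$. Per-antenna power constraints are an example.

**Theorem 3:** Let $H$ have full column rank. Suppose that $(B^*,S^*)$ is a saddle point of $I(B,S)$, with $B$ ranging over $\mathcal B$, and that $B^*\succ0$. Put

$$J=H^T(S^*)^+H,\qquad Q=(B^*+J^{-1})^{-1}.$$

Suppose that the channel $HQ^{-1/2}$ is connected at sum power $P=\operatorname{tr}(QB^*)$. Then, under the constraint $\mathcal B$ and for every $S$, feedback leaves the sum capacity unchanged if and only if full receiver cooperation does.

*Proof:* The saddle value is finite and $B^*\succ0$, so the range of $H$ lies in that of $S^*$. Hence $J\succ0$ and $I(B,S^*)=\frac12\log|I+JB|$. This function is strictly concave, with gradient $Q/2$ at $B^*$. It follows that $\mathcal B$ lies in the half-space $\operatorname{tr}(QB)\le P$, and that $(B^*,S^*)$ remains a saddle point under this weaker constraint.

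The substitution $\tilde X=Q^{1/2}X$ turns the weaker constraint into a sum power constraint for $HQ^{-1/2}$. Let $C$, $S_x$, and $S^0$ refer to that channel. Its saddle value is $C$. By (10) and strict concavity, $S_x=Q^{1/2}B^*Q^{1/2}$. So the ordinary layered code and the code of Theorem 1 are both admissible under $\mathcal B$, and the sum capacity under $\mathcal B$ is $C$.

If $S\succeq S^0$, cooperation is useless even under the weaker constraint, and so is feedback. Otherwise Lemma 2 and Theorem 1 give an admissible feedback code of sum rate above $C$. Cooperation then helps as well. □

### B. Weighted Sum Rates

Let each receiver have one antenna, and fix weights $\mu_1>\dots>\mu_K>\mu_{K+1}=0$. By [5] and [7], the largest value of $\sum_l\mu_lR_l$ without feedback is

$$C_\mu=\max_{p\ge0,\ \sum_l p_l\le P}\ \frac12\sum_l(\mu_l-\mu_{l+1})\log|M_l|,\qquad M_l=I+\sum_{s\le l}p_sh_sh_s^T. \tag{16}$$

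The same formula holds for multiple-antenna receivers, with covariance matrices in place of powers. Fix a maximizer $p$, and let $\nu$ be its multiplier. The KKT conditions say that

$$A_l=\frac1\nu\sum_{s\ge l}(\mu_s-\mu_{s+1})M_s^{-1}$$

satisfies $h_l^TA_lh_l\le1$, with equality when $p_l>0$. Define

$$S^\mu_{ml}=h_m^TA_{\max(m,l)}h_l.$$

Part (a) of the next theorem combines the degraded outer bound of [21] and [22], the enhancement idea of [7], and the argument of [8]. Part (b) is its converse.

**Theorem 4:**

(a) If $S\succeq S^\mu$, feedback does not increase $C_\mu$.

(b) Suppose that every $p_l$ is positive and that $h_m^TM_{l-1}^{-1}h_l\ne0$ for all $m<l$. Then feedback increases $C_\mu$ for every $S\ne S^\mu$.

*Proof:* (a) Since $A_1\succeq\dots\succeq A_K\succ0$, we can build a physically degraded chain $X\to T_K\to\dots\to T_1$ with independent Gaussian increments and $T_l-X\sim\mathcal N(0,A_l)$. Realize the given channel as $y_l=h_l^TT_l+Z'_l$, where $Z'\sim\mathcal N(0,S-S^\mu)$ is independent of the increments.

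Give receiver $l$ the observation $O_l=(T_1,\dots,T_l,Z')$. Let $W_l$ be its message, and put $U_{l,t}=(W_1,\dots,W_l,O_l^{t-1})$, with $U_{0,t}$ constant. For any reliable feedback code, even one with a randomized encoder, Fano's inequality gives

$$\begin{aligned}NR_l-o(N)&\le\sum_tI(W_l;O_{l,t}\mid W_{<l},O_l^{t-1})\\&\le\sum_tI(U_{l,t};O_{l,t}\mid U_{l-1,t})=\sum_tI(U_{l,t};T_{l,t}\mid U_{l-1,t}).\end{aligned}$$

The auxiliaries are nested and are independent of the current noise. Superposition coding with time sharing therefore achieves these rates on the channel $(T_1,\dots,T_K)$ without feedback.

After whitening, that channel has matrices $A_l^{-1/2}$. The uplink covariances $p_lA_l^{1/2}h_lh_l^TA_l^{1/2}$ have total trace $P$ and produce the same $M_l$. At this point, the gradient of the objective (16) in each covariance is $\frac\nu2I$. The point is thus optimal, and the weighted capacity of the enhanced channel is $C_\mu$.

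(b) Use beams with $b_lb_l^T=\mu_l(M_{l-1}^{-1}-M_l^{-1})/\nu$. Summation by parts gives

$$\sum_{s>l}b_sb_s^T+A_l=\frac{\mu_lM_l^{-1}}{\nu},\qquad \sum_l\|b_l\|^2=\sum_lp_lh_l^TA_lh_l=P.$$

Repeat the proof of Lemma 1 with the first identity in place of (9). These beams attain $C_\mu$, and

$$\mathbb E[E_ly_m]=-\kappa_l(S-S^\mu)_{ml}\qquad(m<l).$$

Both $S$ and $S^\mu$ have unit diagonal, so this is nonzero for some $m<l$. By hypothesis, $h_m^Tb_l\ne0$. Lemma 4, with the same layering in both blocks, gives a link of rate $r>0$ from receiver $l$ to receiver $m$.

In a preliminary block, use the layer of receiver $l$ to send it $Nr$ nats that are intended for receiver $m$. Receiver $l$ decodes them, and they become the side message. The weighted total rises by $(\mu_m-\mu_l)Nr-O(\eta N)$. Fix the code as in Step 4 of Theorem 1. □

### C. Necessity of the Assumptions

Neither assumption of Theorem 2 can be omitted.

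*Connectivity.* Let $H=I_2$, with two single-antenna receivers. Then $S_x\succ0$, and $S=I$ is the only least favorable noise. With feedback, each receiver still obeys $R_i\le\frac12\log(1+P_i)$, where $P_i$ is the power on transmit antenna $i$. Hence $C_{\rm fb}(S)=C$ for every $S$.

*Rank.* Let $P=1$, and take

$$h_1=(1,0)^T,\qquad h_2=(\tfrac13,\tfrac13)^T,\qquad h_3=(\tfrac13,-\tfrac13)^T,\qquad Z_2=Z_3=\tfrac13Z_1+\tilde Z,$$

where $\tilde Z\sim\mathcal N(0,8/9)$ is independent of $Z_1$. The powers $(1,0,0)$ satisfy (4). The channel is connected, $S_x$ is singular, and $C=\frac12\log2$. Since $Y_2-Y_3$ reveals the second input coordinate exactly, $C_{\rm coop}(S)=\infty$.

Apply Theorem 4(a) to the ordered pair of receivers $(2,1)$ with weights $(2,1)$. Giving all the power to receiver 1 yields $\nu=\frac12$, and the two matrices $A$ are $\operatorname{diag}(3,4)$ and $\operatorname{diag}(1,2)$. Hence

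$$S^\mu=\begin{pmatrix}7/9&1/3\\1/3&1\end{pmatrix}.$$

Its diagonal confirms the KKT conditions, and it is $\preceq$ the noise covariance of this pair. Feedback from receiver 3 adds nothing because $Z_3=Z_2$, and its message only randomizes the encoder. Therefore $R_1+2R_2\le C$. In the same way, $R_1+2R_3\le C$. Averaging gives $C_{\rm fb}(S)=C$.

## V. CONCLUSION

For a connected Gaussian vector broadcast channel with nonsingular optimal input covariance, the least favorable noises are exactly those for which feedback cannot increase the sum capacity. Under any other noise, one receiver overhears another's estimation error. This makes the second receiver's output useful to the first, and it also provides a free link over which that output can be delivered.

When the optimal input is singular, (15) places the noises with useless feedback between the least favorable noises and the minimizers of $I(S_x,\cdot)$. We have not determined this set in general, nor the size of the largest feedback gain.

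## APPENDIX A
## PROOF OF LEMMA 3

Give each message an independent unit-intensity Poisson process of points $(u,t)\in\mathbb R^N\times(0,\infty)$. Let $\phi$ be the $\mathcal N(0,I_N)$ density. From the process of $W$, the encoder selects the point that minimizes $t/\phi(u-a)$, and it sends $V=u-a$.

The transformed points $(u-a,\ t/\phi(u-a))$ form a Poisson process of intensity $\phi(v)\,dv\,d\zeta$. Hence $V$ has density $\phi$, and the minimum $\zeta$ is exponential with mean one. This proves property 1.

Fix $\delta>0$. With probability tending to one, the selected point satisfies

$$t=\zeta\,\phi(V)\le t_0:=(2\pi e)^{-N/2}e^{N\delta}.$$

The observation differs from $u$ by $(c-1)V+w$. By the law of large numbers, $u$ lies within distance $\sqrt{N(D+\delta)}$ of the observation, with probability tending to one.

The decoder looks for a message whose process has a point in this ball with $t\le t_0$. Given $W$, the other processes are independent of the observation. The ball has volume at most $(2\pi e(D+\delta))^{N/2}$. So the expected number of wrong candidates is at most

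$$e^{N(R+\delta)}(D+\delta)^{N/2},$$

which tends to zero for small $\delta$. None of these estimates depends on $a$. □

## APPENDIX B
## ALMOST EVERY CHANNEL IS CONNECTED

Call $(H,P)$ *good* if some optimal $\Sigma$ satisfies $H_jH_i^T\Sigma_i\ne0$ whenever $i\ne j$ and $\Sigma_i\ne0$. The matrices $H_i^T\Sigma_i$ and $G_i$ have the same range, so a good channel is connected.

By (4) and the Tarski–Seidenberg theorem, the good set is semialgebraic. A dense semialgebraic set has a complement of measure zero. The good set is also invariant under $(H,P)\mapsto(cH,P/c^2)$. Hence density implies that, for each $P$, almost every $H$ is good.

To prove density, take any $(H,P)$ with all $H_i\ne0$, and let $\Sigma$ be optimal. Put $F_i=H_iM^{-1/2}$, so that $M^{-1}=I-\sum_iF_i^T\Sigma_iF_i$. For rotations $O_i$ near $I$ and $t$ near $1$, define

$$F_i'=F_iO_i,\qquad M'=\Bigl(I-t\sum_iF_i'^T\Sigma_iF_i'\Bigr)^{-1},\qquad H_i'=F_i'M'^{1/2}.$$

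Then $M'=I+H'^T(t\Sigma)H'$ and $H_i'M'^{-1}H_i'^T=F_iF_i^T$. By (4), $t\Sigma$ is optimal for the nearby pair $(H',tP)$.

Fix $i\ne j$ with $\Sigma_i\ne0$. The matrix

$$H_j'H_i'^T\Sigma_i=F_j'M'F_i'^T\Sigma_i$$

is a rational function on the connected analytic manifold $\mathbb R\times SO(n)^K$. At $t=0$, it equals $F_jO_jO_i^TF_i^T\Sigma_i$. This is nonzero for suitable rotations, because $F_j\ne0$ and $F_iF_i^T\Sigma_i=\nu\Sigma_i\ne0$. The function is therefore nonzero on an open dense set. Intersecting these sets over the finitely many pairs $(i,j)$ gives good pairs arbitrarily close to $(H,P)$. □
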